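\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{The Exact Advantage of Weighting over Pruning for Ensemble Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A majority vote can be improved by weighting its component classifiers or by discarding some of them. We determine how much more the first remedy can achieve than the second. Performance is the Euclidean distance to the true labels, and weights are nonnegative and sum to one. If all component classifiers perform equally well, some unweighted sub-ensemble comes within a factor $5/4$ of the best weighted vote, whatever the numbers of classifiers, classes and instances. This constant is optimal. More generally, if the individual distances differ by a factor of at most $\kappa$, the exact worst-case factor is $1+\kappa^2/(2+2\kappa)$ for $\kappa\le\sqrt2$ and $\sqrt{2+\ln(\kappa/\sqrt2)}$ for $\kappa\ge\sqrt2$. For $m$ arbitrary classifiers it is $\sqrt{1+1/3+\cdots+1/(2m-1)}$. Sub-ensembles meeting these bounds can be found in polynomial time. For equally good classifiers, approximating the best sub-ensemble within any constant below $5/4$ is NP-hard, so $5/4$ is also the exact approximation threshold of that problem.
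\end{abstract}

\section{Introduction}

Given a pool of trained classifiers, the simplest way to combine them is to average their scores. There are two standard ways to do better. Weighted majority voting gives each classifier its own coefficient. Ensemble pruning selects a subset and gives its members equal votes.

\citet{WuDing} study both in a dataset-level geometric framework. Each classifier is a point, the true labels form an ideal point, and a majority vote is a centroid. They show that the centroid of distinct, equally good classifiers is better than each of them. In their experiments optimal weights improve a random forest only slightly, and they attribute this to the similar performance of its trees.

Pruning is a special case of weighting, so it cannot do better on the dataset used for optimisation. How much worse it can do is not addressed there. This suggests four questions.

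\begin{enumerate}
\item With $m$ classifiers, how much better can the best weighted vote be than the best pruned majority vote?
\item If the classifiers are equally good, is this advantage bounded independently of $m$?
\item How does it grow as their performances move apart?
\item Can we efficiently recognise the pools in which weights are unnecessary?
\end{enumerate}

We answer the first three with exact constants, for weights that are nonnegative and sum to one. The answer to the fourth is negative unless P${}={}$NP, even if only the two extreme cases need to be told apart. The starting point is that the ideal point is a vertex of the cube of scores. For arbitrary points in Euclidean space none of our bounds holds.

Section 2 reviews earlier work, and Section 3 contains the main theorems. Section 4 considers other kinds of weights and returns to the four questions. Section 5 gives numerical values, and Section 6 concludes.

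\section{Related work}

\citet{Zhou} showed that a sub-ensemble can outperform the whole ensemble. Their method GASEN searches for good weights and then keeps the members whose weights exceed a threshold. \citet{Zhang} formulated pruning as a quadratic integer program on a matrix of shared errors. \citet{WuDing}, extending the instance-level framework of \citet{Bonab}, state that exact selection of a prescribed number of classifiers is NP-hard. They also show that randomly chosen sub-ensembles improve on average with their size, which \citet{Mattei} establish for all convex losses.

The closest work concerns forecast combination. \citet{Elliott} and \citet{ElliottLiao} bound the gain of optimal weights over the simple average for restricted families of error covariance matrices. The latter conclude that, when this gain is large, the best approach is to discard some forecasts and average the others. \citet{Diebold} arrive at selection followed by averaging on empirical grounds. Our question is what remains to be gained \emph{after} the best selection. We know of no earlier bound on this quantity that is independent of the pool size. Our upper bounds hold for every positive semidefinite matrix with nonnegative entries and positive diagonal, so they also apply to forecasts with nonnegatively correlated errors.

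Several of our tools are standard. Theorem 1 uses the Schur test for nonnegative matrices. A logarithmic loss in passing from a vector to its level sets, as in Theorem 2, is familiar from spectral graph theory \citep[e.g.,][]{Bollobas}. Randomised rounding of convex programs for Euclidean objectives appears in scheduling \citep{Azar}. Theorem 5 uses the partition gadget of \citet{Feige}. \citet{Paccagnan} used related gadgets to obtain tight hardness for convex congestion costs.

\section{Weighting and pruning in the geometric framework}

\begin{table}[ht]
\caption{Main symbols}
\begin{center}
\begin{tabular}{|ll|}\hline
Symbol & Meaning\\ \hline
$m,n,p$ & Numbers of classifiers, instances and classes\\
$S^i$, $O$ & Scores of classifier $i$, and the ideal point\\
$ed$ & Euclidean distance\\
$e_i$ & Error vector $S^i-O$\\
$G_{ij}$, $d_i$ & $\langle e_i,e_j\rangle$, and $G_{ii}=ed(S^i,O)^2$\\
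$g(I)$ & $\sum_{i,j\in I}G_{ij}$, for a set $I$ of classifiers\\
$M$ & Distance from $O$ of the best pruned majority vote\\
$W$ & Distance from $O$ of the best weighted vote\\ \hline
\end{tabular}
\end{center}
\end{table}

A pool consists of points $S^1,\dots,S^m\in[0,1]^{np}$, with one coordinate for each instance and class. The true labels form the point $O\in\{0,1\}^{np}$. We assume that no $S^i$ equals $O$, since otherwise both schemes are perfect. In a coordinate where $O$ is 0 all error vectors are nonnegative, and in a coordinate where $O$ is 1 they are all nonpositive. Hence
\begin{equation}\label{eq:pos}
G_{ij}\ge0\qquad\text{for all } i,j.
\end{equation}

The majority vote of a nonempty set $I$ is its centroid $C_I$, and $ed(C_I,O)^2=g(I)/|I|^2$. Weights $w$ are \emph{convex} if they are nonnegative and sum to one. In that case the fused point $F=\sum_iw_iS^i$ satisfies $ed(F,O)^2=w^TGw\ge\sum_id_iw_i^2>0$.

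\head{Definition 1 (Advantage of weighting).} Let
\[
M^2=\min_{I\ne\emptyset}\frac{g(I)}{|I|^2},\qquad W^2=\min_{w\text{ convex}}w^TGw .
\]
The advantage of weighting is $M/W$. It is at least 1.

\head{Definition 2 (Spread).} The spread of a pool is the ratio of $\max_ied(S^i,O)$ to $\min_ied(S^i,O)$.

\medskip
Neither ratio changes when $G$ is multiplied by a positive number, and we rescale $G$ freely. All our lower bounds use \emph{hard binary} classifiers, which give score 1 to one of two classes and 0 to the other. If such classifiers err on the sets of instances $E_1,\dots,E_m$, then $G_{ij}=2|E_i\cap E_j|$. We drop the factor 2.

\head{Example 1.} A \emph{sunflower pool} has two kinds of members. There are $N$ \emph{isolated} classifiers, which make $d_1\le\dots\le d_N$ errors shared with no other classifier. There are also $s$ \emph{petals}, which share $\gamma$ common errors and make $P$ private errors each. After rescaling, these error counts may be any positive rationals. A set $I$ of $x$ isolated classifiers and $y$ petals satisfies
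\begin{equation}\label{eq:sunM}
g(I)\ge d_1+\dots+d_x+Py+\gamma y^2 .
\end{equation}
If $u\ge0$ solves $Gu=\mathbf 1$, then Cauchy--Schwarz gives $1=(w^TGu)^2\le(w^TGw)\sum_iu_i$ for convex $w$, with equality when $w$ is proportional to $u$. Here $u_i=1/d_i$ for isolated classifiers and $u_i=1/(P+s\gamma)$ for petals. Thus
\begin{equation}\label{eq:sunW}
\frac1{W^2}=\sum_{i=1}^N\frac1{d_i}+\frac{s}{P+s\gamma}.
\end{equation}
\hfill$\Box$

\medskip
For the upper bounds, fix optimal convex weights $w$. Number the classifiers so that $w_1\ge\dots\ge w_r>0$ and all other weights vanish, and put
\[
z_i=W^2/w_i\qquad(1\le i\le r).
\]
We call the sets $\{1,\dots,k\}$ with $1\le k\le r$ \emph{prefixes}.

\head{Theorem 1.} We have $\sum_{i\le r}1/z_i=1/W^2$ and $z_i\ge d_i$. For all real $q_1,\dots,q_r$,
\begin{equation}\label{eq:schur}
\sum_{i,j\le r}G_{ij}q_iq_j\le\sum_{i\le r}z_iq_i^2 .
\end{equation}

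Proof: The first identity says that the weights sum to one. Weight can be moved in either direction between any two of the first $r$ classifiers. By optimality, $(Gw)_i$ therefore has the same value for all $i\le r$, and this value is $w^TGw=W^2$. By \eqref{eq:pos}, $d_iw_i\le(Gw)_i=W^2$, so $z_i\ge d_i$. Finally, multiply
\[
q_iq_j\le\frac12\Big(q_i^2\frac{w_j}{w_i}+q_j^2\frac{w_i}{w_j}\Big)
\]
by $G_{ij}\ge0$ and sum over $i,j\le r$. The right side becomes $\sum_iq_i^2(Gw)_i/w_i$. \hfill$\Box$

\medskip
Theorem 1 replaces all pairwise interactions by one number $z_i$ per classifier. The replacement leaves the value of the best weighted vote unchanged and can only overestimate the error of a subset of $\{1,\dots,r\}$.

\subsection{Pools of a given size}

\head{Theorem 2.} For every pool of $m$ classifiers,
\[
\frac MW\le\sqrt{1+\frac13+\dots+\frac1{2m-1}},
\]
and some prefix meets this bound. For every $m$, equality holds for a pool of hard binary classifiers.

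Proof: Let $B\ge M^2$ be the least value of $g(I)/|I|^2$ over prefixes, and put $y_k=(2k-1)B$. Applying \eqref{eq:schur} to the indicator of a prefix gives
\[
z_1+\dots+z_k\ge Bk^2=y_1+\dots+y_k\qquad(k\le r).
\]
By convexity of $1/z$,
\[
\sum_{k\le r}\Big(\frac1{y_k}-\frac1{z_k}\Big)\ge\sum_{k\le r}\frac{z_k-y_k}{z_k^2}.
\]
The last sum is nonnegative by summation by parts, because $1/z_k^2$ is positive and non-increasing. Hence $B/W^2\le\sum_{k\le r}1/(2k-1)$.

For equality, take $m$ isolated classifiers with $d_i=2i-1$ and no petals. Then $M=1$ by \eqref{eq:sunM}, and \eqref{eq:sunW} gives the stated value. \hfill$\Box$

\medskip
Keeping the classifiers of largest optimal weight, the idea behind GASEN, thus has the best possible guarantee in terms of $m$. The extremal pool has very unequal members. However, equal performance does not give this rule a constant guarantee.

\head{Example 2.} Take $R$ sunflowers on disjoint sets of instances. The $j$th has $2^j$ petals, $P=\gamma=1$, and no isolated members. Every classifier makes two errors. The optimal weights are unique and are proportional to $1/(1+2^j)$ in group $j$, and $1/W^2=\sum_j2^j/(1+2^j)\ge2R/3$. In any prefix $I$, one group supplies at least a third of the members, so $g(I)\ge|I|^2/9$. Every prefix, including the whole pool, is therefore worse than the weighted vote by a factor of at least $\sqrt{2R/27}$. \hfill$\Box$

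\subsection{Pools of a given spread}

In Example 2 one should keep a few members of every group, including the groups of small weight. The next theorem does this by sampling. Define
\[
\rho(\kappa)=
\begin{cases}
1+\dfrac{\kappa^2}{2(1+\kappa)}, & 1\le\kappa\le\sqrt2,\\[3mm]
\sqrt{2+\ln(\kappa/\sqrt2)}, & \kappa\ge\sqrt2 .
\end{cases}
\]
Both expressions equal $\sqrt2$ at $\kappa=\sqrt2$, and $\rho(1)=5/4$.

\head{Theorem 3.} Every pool of spread at most $\kappa$ satisfies $M\le\rho(\kappa)W$. For rational scores, a set $I$ with $ed(C_I,O)\le\rho(\kappa)W$ can be found in deterministic polynomial time.

Proof: Rescale so that $a\le d_i\le1$ for all $i$, where $a=\kappa^{-2}$. Then $z_i\ge a$. For $\lambda,z>0$ put
\[
\phi_\lambda(z)=\max_{0\le q\le1}\big[\lambda q-zq^2-\min(z,1)\,q(1-q)\big].
\]
The bracket equals $(\lambda-z)q$ for $z\le1$ and $(\lambda-1)q-(z-1)q^2$ for $z\ge1$. If $\lambda\le1$, it follows that $\phi_\lambda(z)=\max(\lambda-z,0)$, attained at $q=1$ for $z<\lambda$ and at $q=0$ otherwise. If $\lambda>1$, then
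\begin{equation}\label{eq:phi}
\phi_\lambda(z)=
\begin{cases}
\lambda-z, & z\le\frac{\lambda+1}2,\quad\text{at } q=1,\\[1mm]
\dfrac{(\lambda-1)^2}{4(z-1)}, & z\ge\frac{\lambda+1}2,\quad\text{at } q=\dfrac{\lambda-1}{2(z-1)}.
\end{cases}
\end{equation}

\emph{The candidate sets.} Fix $\lambda$, and let $q_i$ be the maximiser for $z_i$. Form a random set $I$ by including each $i\le r$ independently with probability $q_i$. By Theorem 1,
\[
\E g(I)=\sum_{i,j}G_{ij}q_iq_j+\sum_id_iq_i(1-q_i)
\le\sum_i\big[z_iq_i^2+\min(z_i,1)q_i(1-q_i)\big].
\]
Hence some outcome $I_\lambda$ satisfies $\lambda|I_\lambda|-g(I_\lambda)\ge\sum_i\phi_\lambda(z_i)$. For $\lambda\le1$ this set is empty or a prefix.

Put $\lambda_*=1+2\sqrt a+2a$ if $\kappa\le\sqrt2$, and $\lambda_*=5$ otherwise. Our candidates are the prefixes and, if it is nonempty, $I_{\lambda_*}$. Let $B\ge M^2$ be the least value of $g(I)/|I|^2$ over the candidates. Since $\lambda x-Bx^2\le\lambda^2/(4B)$ for all $x$,
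\begin{equation}\label{eq:key}
\sum_{i\le r}\phi_\lambda(z_i)\le\frac{\lambda^2}{4B}\qquad\text{for }0<\lambda\le1\text{ and for }\lambda=\lambda_* .
\end{equation}

As $1/W^2=\sum_i1/z_i$, it remains to bound $1/z$ by a positive combination of the functions $\phi_\lambda$. We use the inequality
\begin{equation}\label{eq:low}
z\phi_\lambda(z)\ge\min\Big\{b(\lambda-b),\frac{(\lambda-1)^2}4\Big\}
\qquad(\lambda>1,\ 0<b\le1,\ z\ge b).
\end{equation}
For $z\ge(\lambda+1)/2$ it is immediate from \eqref{eq:phi}. On $[b,(\lambda+1)/2]$ the function $z(\lambda-z)$ is concave, with end values $b(\lambda-b)$ and $(\lambda^2-1)/4$, which proves the other case.

\emph{The case $\kappa\le\sqrt2$.} Take $b=a$ and $\lambda=\lambda_*$. Both terms of the minimum in \eqref{eq:low} equal $a(1+\sqrt a)^2$. So $1/z_i\le4\phi_{\lambda_*}(z_i)/(\lambda_*-1)^2$, and \eqref{eq:key} gives
\[
\frac{\sqrt B}{W}\le\frac{\lambda_*}{\lambda_*-1}=1+\frac{\kappa^2}{2(1+\kappa)} .
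\]

\emph{The case $\kappa>\sqrt2$.} Now $2a<1$. Let
\[
\psi(z)=\frac{\phi_{2a}(z)}{4a^2}+\int_{2a}^1\frac{2\phi_\lambda(z)}{\lambda^3}\,d\lambda+\frac34\phi_1(z)+\frac14\phi_5(z).
\]
We claim that $\psi(z)\ge1/z$ for $z\ge a$. For $z\ge1$ the last term suffices, by \eqref{eq:low} with $b=1$. For $z\le1$ the last two terms sum to $2-z$. Thus, on $[2a,1]$,
\[
\psi(z)=\int_z^1\frac{2(\lambda-z)}{\lambda^3}\,d\lambda+2-z=\frac1z .
\]
On $[a,2a]$ the function $\psi$ is affine, and
\[
\psi(a)=\frac1{4a}+\Big(a-2+\frac3{4a}\Big)+2-a=\frac1a .
\]
There it is a chord of the convex function $1/z$, which proves the claim. Summing over $i$ and using \eqref{eq:key},
\[
\frac B{W^2}\le\frac14+\int_{2a}^1\frac{d\lambda}{2\lambda}+\frac3{16}+\frac{25}{16}=2+\ln\frac{\kappa}{\sqrt2}.
\]

\emph{Running time.} Since $\rho$ is increasing, we may take $\kappa$ to be the actual spread, so that $a$ is rational. Convex quadratic programs with rational data can be solved exactly in polynomial time \citep{Kozlov}, which gives $w$. The expectation of $\lambda_*|I|-g(I)$ is an explicit quadratic polynomial that is affine in each $q_i$. Setting each $q_i$ in turn to the better of 0 and 1 produces $I_{\lambda_*}$. All arithmetic takes place in $\mathbb Q(\sqrt a)$. We return the best of the at most $m+1$ candidates. \hfill$\Box$

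\head{Corollary 3.1.} Let $F$ be any convex weighted vote that uses $k$ classifiers, and let $\kappa$ be the spread of those $k$. Some nonempty subset $I$ of them satisfies $ed(C_I,O)\le\rho(\kappa)\,ed(F,O)$.

Proof: Apply Theorem 3 to these $k$ classifiers. \hfill$\Box$

\medskip
So the guarantee survives a limit on ensemble size, and poor classifiers that receive no weight do not affect it. Next we show that it cannot be improved for any $\kappa$.

\head{Theorem 4.} For every $\kappa\ge1$, the supremum of $M/W$ over pools of spread at most $\kappa$ equals $\rho(\kappa)$. Sunflower pools approach it.

Proof: By Theorem 3, it suffices to construct pools with $M\ge1$ and $1/W^2\to\rho(\kappa)^2$.

First let $\kappa<\sqrt2$. By continuity of $\rho$ we may assume that $\kappa$ is rational. Write $\rho=\rho(\kappa)$ and $\tau=\rho\kappa/2$. Expanding gives
\[
1-\tau=\frac{(2+\kappa)(2-\kappa^2)}{4(1+\kappa)}>0,\qquad
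4\tau(1-\kappa^2)+\kappa^4=\kappa(2-\kappa^2).
\]
Define
\[
\gamma=1+\frac{(2\tau-\kappa^2)^2}{4\tau(1-\tau)}
=\frac{4\tau(1-\kappa^2)+\kappa^4}{4\tau(1-\tau)}
=\frac{2(1+\kappa)}{\rho(2+\kappa)} .
\]
For a positive integer $N$ put $A=N/\tau$. Take $N$ isolated classifiers with $d_i=A+\gamma$, and $s$ petals with this $\gamma$ and with $P=\kappa^2A$. The squared spread is $(\kappa^2A+\gamma)/(A+\gamma)\le\kappa^2$. By \eqref{eq:sunM},
\[
g(I)-|I|^2\ge Ax+\kappa^2Ay+\gamma y^2-(x+y)^2 .
\]
The right side is concave in $x\in[0,\tau A]$. At $x=0$ it is nonnegative because $\gamma\ge1$. At $x=\tau A$ it equals
\[
\tau(1-\tau)A^2-(2\tau-\kappa^2)Ay+(\gamma-1)y^2,
\]
which is a square by the choice of $\gamma$. Hence $M\ge1$. Letting $s\to\infty$ and then $N\to\infty$ in \eqref{eq:sunW},
\[
\frac1{W^2}\to\tau+\frac1\gamma=\rho\Big(\frac\kappa2+\frac{2+\kappa}{2(1+\kappa)}\Big)=\rho^2 .
\]

Now let $\kappa\ge\sqrt2$. For a positive integer $H$ put $N=\lfloor\kappa^2H/2\rfloor\ge H$. Take $d_i=H+1$ for $i\le H$ and $d_i=2i-1$ for $H<i\le N$, and take $s$ petals with $P=2N$ and $\gamma=1$. The squared spread is $(2N+1)/(H+1)\le\kappa^2$. Since $d_1+\dots+d_x\ge x^2$ and $x\le N$,
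\[
g(I)\ge x^2+2Ny+y^2\ge|I|^2 .
\]
Again $M\ge1$. Letting $s\to\infty$ and then $H\to\infty$,
\[
\frac1{W^2}=\frac H{H+1}+\sum_{i=H+1}^N\frac1{2i-1}+\frac s{2N+s}\to2+\frac12\ln\frac{\kappa^2}2 .
\]
\hfill$\Box$

\medskip
These pools show where the advantage of weighting comes from. The private errors of the petals average out only if many petals are used. In an unweighted vote, that many petals overwhelm the isolated classifiers. A weighted vote can use all the petals and still limit their total influence.

\subsection{Finding the best sub-ensemble}

Since $W\le M$, Theorem 3 gives a $5/4$-approximation to the best sub-ensemble of equally good classifiers. An algorithm that does not rely on weights might conceivably do better. The next theorem excludes this unless P${}={}$NP.

We use the hardness of Label Cover. An instance is a bipartite graph on $U\cup V$, regular on each side, with a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ on every edge. A labelling $\sigma$ of the vertices satisfies $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. For every $\delta>0$ there are fixed alphabets for which it is NP-hard to distinguish instances in which all edges can be satisfied from those in which no labelling satisfies more than a fraction $\delta$ \citep{Arora,Raz,Feige}.

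\head{Theorem 5.} Fix $0<\varepsilon<1/4$. Given hard binary classifiers that all make the same number of errors, it is NP-hard to distinguish $M=W$ from $M\ge(5/4-\varepsilon)W$. Consequently, approximating $M$ within any constant factor below $5/4$ is NP-hard for such pools.

Proof: Let $h$ be a large constant divisible by 3, and take a Label Cover instance with $\delta=45^{-4}h^{-5}$. Write $[h]=\{1,\dots,h\}$. We may assume that every fibre of every $\pi_{uv}$ has at most $|\Sigma_U|/h$ elements. To arrange this, append a symbol from $[h]$ to all labels and let the maps copy it. This does not change the optimum.

\emph{The pool.} Create one data instance for each tuple $(v,u_1,\dots,u_h,f)$, where $v\in V$, the $u_j$ are neighbours of $v$ with repetition allowed, and $f:\Sigma_V\to[h]$. In a uniformly random tuple, each $u_jv$ is a uniformly random edge. For each $(j,u,\alpha)\in[h]\times U\times\Sigma_U$, create a \emph{gadget classifier} that errs exactly on the tuples with
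\[
u_j=u\quad\text{and}\quad f(\pi_{uv}(\alpha))=j .
\]
It errs on a fraction $1/K$ of the tuples, where $K=h|U|$. Add $N=2K/3$ isolated classifiers that make the same number of errors, on new instances. The construction has polynomial size. Rescale so that all $d_i=1$.

For a set $Y$ of gadget classifiers, let $L$ be the number of its members that err on a random tuple. Then
\[
\E L=|Y|/K,\qquad g(Y)=K\,\E L^2 .
\]
Condition on $\omega=(v,u_1,\dots,u_h)$. Let $A_j=\{\alpha:(j,u_j,\alpha)\in Y\}$, and let $\ell_{jb}$ count the elements of $A_j$ that $\pi_{u_jv}$ maps to $b$. Then $L=\sum_b\ell_{f(b),b}$ is a sum of independent terms, so
\begin{equation}\label{eq:var}
\begin{split}
\mu:=\E[L\mid\omega]&=\frac1h\sum_j|A_j|,\\
\mathrm{Var}(L\mid\omega)&=\sum_b\Big[\frac1h\sum_j\ell_{jb}^2-\Big(\frac1h\sum_j\ell_{jb}\Big)^2\Big].
\end{split}
\end{equation}

\emph{The weighted vote.} Suppose convex weights put total weight $\beta$ on the gadget. The weight of the classifiers that err on a random tuple has mean $\beta/K$. By Jensen's inequality,
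\[
w^TGw\ge\frac{\beta^2}K+\frac{(1-\beta)^2}N\ge\frac1{K+N}.
\]
If $Y$ is the whole gadget, then $\mu=|\Sigma_U|$, and the bound on fibres gives $\mathrm{Var}(L\mid\omega)\le|\Sigma_U|^2/h$. Thus $g(Y)/|Y|^2\le(1+1/h)/K$. Taking $\beta=K/(K+N)$, with equal weights within each part, we conclude that
\begin{equation}\label{eq:Wgap}
\frac3{5K}\le W^2\le\Big(1+\frac1h\Big)\frac3{5K}.
\end{equation}

\emph{Satisfiable instances.} Let $\sigma$ satisfy all edges. On each tuple exactly one of the $K$ classifiers $(j,u,\sigma(u))$ errs, namely the one with $j=f(\sigma(v))$ and $u=u_j$. Together with the isolated classifiers, they form a set of $K+N$ members with disjoint errors. So $M^2\le3/(5K)$, and $M=W$ by \eqref{eq:Wgap}.

\emph{Instances of value at most $\delta$.} We first show that every set $Y$ of gadget classifiers with $t=|Y|/K\le22$ satisfies
\begin{equation}\label{eq:pois}
\E L^2\ge t^2+t-23/h .
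\end{equation}
Say that $j\ne j'$ \emph{collide} if $\ell_{jb}$ and $\ell_{j'b}$ are both positive for some $b$. Call $\omega$ \emph{bad} if $\mu\le45$ and some pair collides. For bad $\omega$, all $|A_j|\le45h$.

Fix $j\ne j'$ and consider the following random labelling. Give $u$ a uniform label $\alpha$ with $(j,u,\alpha)\in Y$. For $v$, choose a uniform neighbour $u'$ and a uniform $\alpha'$ with $(j',u',\alpha')\in Y$, and use the label $\pi_{u'v}(\alpha')$. Where no choice exists, use any label. For a uniform edge $uv$, the triple $(v,u,u')$ is distributed as $(v,u_j,u_{j'})$. The expected fraction of satisfied edges is therefore at least $(45h)^{-2}$ times the probability that $\omega$ is bad and $j,j'$ collide. This fraction is at most $\delta$. Summing over pairs,
\[
\Pr(\omega\text{ is bad})\le h^2(45h)^2\delta=\frac1{45^2h}.
\]

If $\omega$ is not bad, then
\begin{equation}\label{eq:cond}
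\E[L^2\mid\omega]\ge(2t+1-1/h)\mu-t^2 .
\end{equation}
Indeed, if $\mu>45$, then $\mu^2\ge(2t+1)\mu$. If no pair collides, then \eqref{eq:var} gives $\mathrm{Var}(L\mid\omega)\ge(1-1/h)\mu$, and we add $\mu^2\ge2t\mu-t^2$. For bad $\omega$, the right side of \eqref{eq:cond} is at most $45^2$. Averaging, with $\E\mu=t$, gives $\E L^2\ge t^2+t-t/h-1/h$. This proves \eqref{eq:pois}.

Now let $I$ be any nonempty set of $\eta K$ classifiers, of which $tK$ lie in the gadget. Then $\eta\le t+2/3$ and $g(I)/K=\eta-t+\E L^2$. We bound $Kg(I)/|I|^2$ from below in three cases.
\begin{itemize}
\item If $\eta\le1$, it is at least 1, because $g(I)\ge|I|$.
\item If $t>22$, it is at least $t^2/(t+2/3)^2>(33/34)^2>15/16$.
\item If $\eta>1$ and $t\le22$, it is at least $15/16-23/h$, because \eqref{eq:pois} gives
\[
\frac{g(I)}K\ge\eta+\Big(\eta-\frac23\Big)^2-\frac{23}h
=\frac{15}{16}\eta^2+\Big(\frac\eta4-\frac23\Big)^2-\frac{23}h .
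\]
\end{itemize}
Combining this with \eqref{eq:Wgap},
\[
\frac{M^2}{W^2}\ge\frac53\cdot\frac{15/16-23/h}{1+1/h},
\]
which tends to $25/16$ as $h$ grows. This proves the first assertion. The second follows because $W^2$ can be computed in polynomial time. \hfill$\Box$

\section{Discussion}

\subsection{Convex vs.\ unrestricted weights}

The least-squares weights of \citet{WuDing} may be arbitrary real numbers. For those, the advantage of weighting has no finite bound.

\head{Example 3.} Consider a binary problem with two instances. Three classifiers give the wrong class the scores $(1,0)$, $(0,1)$ and $(3/5,4/5)$, and give the remainder to the true class. They are equally far from $O$, and $M>0$. The weights $3/2$, $2$ and $-5/2$ sum to one and produce $O$ exactly.

Property \eqref{eq:pos} is also indispensable. The unit vectors $(1,0)$, $(0,1)$ and $(-3/5,-4/5)$ have the origin in their convex hull, but it is not the centroid of any subset. \hfill$\Box$

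\medskip
Our bounds nevertheless limit what rescaling or a little negative weight can achieve.

\head{Theorem 6.} Let the pool have spread at most $\kappa$, and let $F=\sum_iw_iS^i$.

(a) Suppose the weights sum to one and the negative ones sum to $-\nu$. With $c=\max_ied(S^i,O)$,
\[
M\le\rho(\kappa)\,\frac{ed(F,O)+\nu c}{1+\nu}.
\]

(b) Suppose each instance has one true class, and each classifier's scores sum to one on every instance. For nonnegative weights with any sum, $M\le\sqrt p\,\rho(\kappa)\,ed(F,O)$.

Proof: In (a) the positive weights sum to $1+\nu$, so
\[
(1+\nu)W\le\Big\|\sum_{w_i>0}w_ie_i\Big\|\le ed(F,O)+\nu c .
\]
In (b), $F$ is a multiple of a convex weighted vote $F'$. The vector $e=F'-O$ is orthogonal to the all-ones vector $\mathbf 1$, so $\cos^2\angle(e,F')+\cos^2\angle(\mathbf 1,F')\le1$. Also $\langle\mathbf 1,F'\rangle=n$ and $\|F'\|\le\sqrt n$, so $\cos\angle(\mathbf 1,F')\ge1/\sqrt p$. The distance from $O$ to the line spanned by $F'$ is $\|e\|\sin\angle(e,F')$. Hence $ed(F,O)\ge W/\sqrt p$. Theorem 3 completes both parts. \hfill$\Box$

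\subsection{Answers to the four questions}

Question 1: How large is the advantage with $m$ classifiers?

Its maximum is given by Theorem 2 and grows like $\sqrt{(\ln m)/2}$. Keeping the classifiers of largest optimal weight is enough to meet this bound.

\medskip
Question 2: Is it bounded for equally good classifiers?

Yes, and the best bound is $5/4$. This gives a precise form to the explanation of \citet{WuDing}, with one qualification. Similar performance limits the value of convex weights only after pruning, and Example 2 shows that a threshold on the weights is not an adequate way to prune.

\medskip
Question 3: How does it grow with the spread?

The worst case is $\rho(\kappa)$, which changes form at $\kappa=\sqrt2$. For hard classifiers this is the point where the worst member makes twice as many errors as the best. Beyond it growth is very slow. An advantage of 2 requires error rates that differ by a factor of at least $2e^4$, or about 109.

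\medskip
Question 4: Can we recognise when weights are unnecessary?

Not in polynomial time, unless P${}={}$NP. Among equally good classifiers, Theorem 5 makes it hard to distinguish no advantage from nearly the largest possible one.

\section{Numerical illustration}

Table 2 evaluates the worst-case formulas. The figures in this section are calculated, not measured on data.

\begin{table}[ht]
\caption{Worst-case advantage of weighting, by spread and by pool size}
\begin{center}
\begin{tabular}{|l|rrrrr|}\hline
Spread $\kappa$ & 1 & 1.1 & $\sqrt2$ & 2 & 10\\
Theorems 3 and 4 & 1.250 & 1.288 & 1.414 & 1.532 & 1.989\\ \hline
Size $m$ & 2 & 3 & 10 & 30 & 1000\\
Theorem 2 & 1.155 & 1.238 & 1.461 & 1.638 & 2.106\\ \hline
\end{tabular}
\end{center}
\end{table}

Much of the factor $5/4$ appears at ordinary ensemble sizes. Take 10 isolated classifiers with 15 errors each, and 100 petals with $P=14$ and $\gamma=1$. By \eqref{eq:sunW}, $W^2=57/88$. A set of at most 10 members has squared distance at least $3/2$. The best set of size $T\ge10$ contains all the isolated classifiers and has squared distance $1-6/T+110/T^2$. This is least at $T=37$, so $M^2=1257/1369$ and $M/W\approx1.19$. The best sub-ensemble uses 27 petals. The sampling rule in Theorem 3 keeps every isolated classifier, and keeps each petal with probability $10/33$.

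\section{Conclusions}

We have determined the worst-case advantage of convex weighting over pruning, both for every pool size and for every spread of performance. For equally good classifiers it is $5/4$, and the same number is the best constant approximation factor for pruning unless P${}={}$NP. The upper bounds rest on one feature of the geometric framework: the error vectors of two classifiers never form an obtuse angle.

The results concern Euclidean distance on a given dataset. They make no claim about classification accuracy or about the error of estimating weights from a sample. Two questions remain open: the exact approximation threshold of pruning when $\kappa>1$, and the corresponding constants for other losses such as cross-entropy.

\end{document}
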